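\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Shape of a Random Slice of a Polytope with Few Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What does a random $k$-dimensional slice of an $n$-dimensional convex polytope look like when $k$ is fixed and $n$ is large? We show that if the polytope has at most $n^{2-\varepsilon}$ facets and is in its position of minimal surface area, then the rescaled slice converges in distribution to the typical cell of a Poisson hyperplane tessellation. The exponent $2$ is sharp. For $k\ge2$ and at most $n^{k/(k-1)-\varepsilon}$ facets, we also show that in a suitable affine position the expected number of vertices tends to $2^k$, the value for a hypercube.
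\end{abstract}

A low-dimensional slice is often all that we can see of a high-dimensional polytope, and it tells us something only if we know what to expect. Swan \cite{Swan} supplied one benchmark: a uniformly translated $k$-dimensional slice of the $n$-cube has $2^k$ vertices on average, in every orientation and for every $n$. How much of what we see in such a slice is special to the cube? It turns out that very little is. Once placed in a standard position, all polytopes with at most $n^{2-\varepsilon}$ facets have asymptotically the \textit{same} random slice. This is no longer true with $n(n+1)$ facets.

We consider a sequence of $n$-dimensional convex polytopes $P=P_n\subset\R^n$, and all limits are taken as $n\to\infty$. The facets of $P$ are $F_1,\dots,F_m$, with outer unit normals $\nu_1,\dots,\nu_m$, and we always assume $m\le n^3$. The \textit{relative volume} of a $d$-dimensional set $A$ is $|A|:=\vol_d(A)/\vol_n(P)$. Put $\rho_i:=|F_i|$. We translate and dilate $P$ so that its centroid is $0$ and $\sum_i\rho_i=n$, as is the case for $[-1,1]^n$. Two matrices describe how $P$ sits in space: the covariance matrix $\Sigma$ of a uniform point of $P$, and the matrix
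\[
T:=\sum_i\rho_i\,\nu_i\nu_i^{\top},
\]
which has trace $n$. A sufficiently stretched polytope behaves like one of low dimension, so some condition on the position is needed. We will use
\[
\text{(A)}\quad \|T\|\le n^{o(1)},\qquad\qquad \text{(B)}\quad \|\Sigma^{-1}\|\le n^{o(1)},
\]
where the norms are operator norms. Every polytope has an affine image of least surface area for its volume, and Petty \cite{Petty} showed that $T=I$ for this image. So (A) holds in the \textit{position of minimal surface area}.

As in \cite{Swan}, a random slice is chosen in two stages.
\begin{itemize}
\item Its orientation is a uniformly random $n\times k$ matrix $Q$ with orthonormal columns.
\item Its translation $\tau$ is then uniform in the orthogonal projection of $P$ onto $\ker Q^{\top}$.
\end{itemize}
We magnify the slice by $\sqrt n$ and record it as
\[
S:=\{y\in\R^k:\ \tau+Qy/\sqrt n\in P\}.
\]
Convex bodies in $\R^k$ will be compared up to translation, in the Hausdorff metric.

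To describe the limit, let $a_1<a_2<\cdots$ be a Poisson process of rate $1$ on $(0,\infty)$ and let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\R^k$. The hyperplanes $\ip{\xi_i}{y}=a_i$ form a stationary isotropic Poisson hyperplane tessellation. Its \textit{zero cell} $Z$ is the cell containing the origin. Its \textit{typical cell} $Z^*$ is obtained by weighting the law of $Z$ by $1/\vol_k(Z)$ and normalizing. On average $Z^*$ has $2^k$ vertices \cite[Sections 10.3 and 10.4]{SW}.

\begin{theorem}\label{shape}
Fix $k\ge1$ and $\varepsilon>0$. If $m\le n^{2-\varepsilon}$ and \textup{(A)} holds, then $S$ converges in distribution to $Z^*$. Moreover, $\E[f(S)\mid Q]\to\E f(Z^*)$ in probability for every bounded, continuous, translation invariant function $f$.
\end{theorem}

\begin{theorem}\label{count}
Fix $k\ge2$ and $\varepsilon>0$. If $m\le n^{k/(k-1)-\varepsilon}$ and both \textup{(A)} and \textup{(B)} hold, then the expected number of vertices of $S$ tends to $2^k$. The conditional expectation given $Q$ tends to $2^k$ in probability.
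\end{theorem}

The conditions on the position can always be met, while a condition on the number of facets is unavoidable.

\begin{proposition}\label{examples}
\textup{(a)} Every sequence of polytopes with $m\le n^3$ has affine images satisfying \textup{(A)} and \textup{(B)}. If the symmetry group of $P$ acts irreducibly on $\R^n$, then $P$ itself satisfies them.

\textup{(b)} The projection of the $(n+1)$-cube along a main diagonal has $n(n+1)$ facets and satisfies \textup{(A)} and \textup{(B)}. For every $k\ge1$ its slices fail to converge in distribution to $Z^*$, and they have $2^{k+1}-2$ vertices on average.
\end{proposition}

Thus both theorems apply, for all the stated $k$, to regular simplices, hypersimplices and the Birkhoff polytope of doubly stochastic matrices. The exponent in Theorem \ref{shape} is sharp for every $k$, and the exponent in Theorem \ref{count} is sharp for $k=2$.

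One may compare Theorem \ref{shape} with Dvoretzky's theorem \cite{Dvoretzky,Milman}, by which random slices through the \textit{center} of a suitably placed symmetric body are nearly round. A uniformly translated slice passes very close to the boundary, and it has a universal shape of a different kind.\footnote{Face numbers of random central slices of regular polytopes are studied in \cite{Lonke,KS}, and polytopes whose hyperplane slices have the same average number of vertices in every direction in \cite{BD}. The closest limit theorem that we know is that of Gusakova, Kabluchko and Th\"ale \cite{GKT}, who show that sections of high-dimensional Poisson--Voronoi tessellations converge to the Gaussian--Voronoi tessellation.} For the cube the reason is elementary: the coordinates of a random point are independent, so the facets near it form roughly a Poisson process. A general polytope has no such independence. Our substitute is to show that, apart from negligible facets, those passing near a typical boundary point are almost perpendicular or almost parallel to the facet containing it. The Poisson law will then be forced by convexity.

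We begin with some notation and three standard facts \cite{BGVV,KLS}. Let $h_i$ be the distance from $0$ to the hyperplane of $F_i$, let $\ell_i(x):=h_i-\ip{\nu_i}{x}$, and let $z_i$ be the centroid of $F_i$. Cutting $P$ into pyramids gives $\sum_i\rho_ih_i=n$. Let $\sigma$ be surface measure normalized to total mass $1$, so that $\sigma(F_i)=\rho_i/n$. The letters $c,C$ denote positive constants depending only on parameters that have been fixed, and $n$ is assumed large.
\begin{itemize}
\item[(F1)] If $f$ is nonnegative, concave and not identically zero on a convex body, then at a uniform point $\Prob(f\le t\,\E f)\le Ct$, and $\E f^p\le C_p(\E f)^p$ for $p\ge1$. The constants do not depend on the dimension.
\item[(F2)] Call a convex body \textit{isotropic} if it has centroid $0$ and covariance $I$; no normalization of its surface area is implied. Such a body contains the unit ball. Its sections by flats of codimension $q$ have relative volume at most $C_q$. For a unit vector $u$, the part where $|\ip ux|>t$ has relative volume at most $Ce^{-ct}$.
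\item[(F3)] The map $\Sigma^{-1/2}$ makes $P$ isotropic. Write $|A|'$ for relative volume in these \textit{isotropic coordinates}. If $A$ is full-dimensional in a flat with normal space $N$, then $|A|'=|A|\sqrt{\det\Sigma_N}$, where $\Sigma_N$ is the compression of $\Sigma$ to $N$. In particular $|F_i|'=\lambda_i\rho_i$, where $\lambda_i:=\|\Sigma^{1/2}\nu_i\|\le h_i$.
\end{itemize}

Our first observation is that $P$ cannot be thin in many directions.

\begin{lemma}\label{thin}
For all $i$ and all $u\in\R^n$,
\begin{equation}\label{centroid}
|\ip{u}{z_i}|\le C\,\|\Sigma^{1/2}u\|\,\log(2n^3/\rho_i).
\end{equation}
For $\gamma>0$, the span $W$ of the eigenvectors of $\Sigma$ with eigenvalue at most $\gamma^2$ has dimension at most $C\gamma n\log n$.
\end{lemma}

\begin{proof}
A hyperplane section has at most half the surface area of $P$, so every width of $P$ is at least $2/n$. The distance from the centroid to a supporting hyperplane is at least $1/(n+1)$ of the width, so $h_i\ge n^{-2}$. The pyramid over $F_i$ with apex $0$ therefore has relative volume at least $\rho_i/n^3$. Its centroid is $\frac{n}{n+1}z_i$. By the tail bound in (F2), the mean of $|\ip ux|$ over a set of relative volume $p$ is at most $C\|\Sigma^{1/2}u\|\log(2/p)$, which gives \eqref{centroid}.

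Let $\pi_W$ be the orthogonal projection onto $W$. The divergence theorem, \eqref{centroid} and Jensen's inequality give
\[
\dim W=\sum_i\rho_i\ip{\pi_W\nu_i}{z_i}\le C\gamma\sum_i\rho_i\log(2n^3/\rho_i)\le C\gamma n\log(2n^2m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}\textup{(a)}]
If the symmetry group is irreducible, then $T$ and $\Sigma$ are scalar. So $T=I$, and $\|\Sigma^{-1}\|\le C\log^2n$ by Lemma \ref{thin}.

In general we use a constrained version of Petty's minimization. Start with $P$ isotropic, and minimize
\[
\sum_i\rho_i\sqrt{\nu_i^{\top}M\nu_i}-\tfrac12\log\det M
\]
over symmetric matrices $0\prec M\preceq I$. A minimizer exists, since the function tends to infinity as $\det M\to0$. Put $B=M^{1/2}$. The polytope $\tilde P=B^{-1}P$ has covariance $M^{-1}\succeq I$, and its facet data satisfy $\tilde\rho_i\tilde\nu_i=\rho_iB\nu_i$. The derivative of our function in the direction $(Be)(Be)^{\top}$ is $\frac12(e^{\top}\tilde Te-\|e\|^2)$. Hence $e^{\top}\tilde Te\le\|e\|^2$ for all $e$, with equality on the span of the eigenvectors of $M$ with eigenvalue less than $1$.

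Let $\gamma=\frac1n\sum_i\tilde\rho_i$, so that $\gamma\tilde P$ has our normalization. If the span just mentioned has dimension at least $n/2$, then $\gamma\ge1/2$. Otherwise the covariance of $\gamma\tilde P$ has the eigenvalue $\gamma^2$ with multiplicity at least $n/2$, and Lemma \ref{thin} gives $\gamma\ge c/\log n$. In both cases $\gamma\tilde P$ has $\|T\|\le C\log n$ and $\|\Sigma^{-1}\|\le C\log^2n$.
\end{proof}

A face of $P$ can be thin even when $P$ is not, and its boundary can then be much larger than its volume. To handle such faces we need to know that the bound on sections in (F2) nearly survives when the flat is slightly bent.

\begin{lemma}\label{bent}
Fix $j\ge0$ and $b>0$, and put $\delta=n^{-b}$. Let $P$ be isotropic and let $L$ be a flat of codimension $j$. Let $f(x)=\min_i(c_i+\ip{u_i}{x})$ be a minimum of at most $n^3$ affine functions, where the $u_i$ are unit vectors parallel to $L$, all within $\delta$ of one of them, say $e$. Then $\Gamma=P\cap L\cap\{f=0\}$ has relative $(n-j-1)$-volume at most $(\log n)^C$.
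\end{lemma}

\begin{proof}
Put $q=j+1$. Let $\Pi:\R^n\to\R^q$ list $j$ orthonormal coordinates normal to $L$, followed by $\ip ex$. Let $\Phi:\R^n\to\R^q$ list the same $j$ coordinates, shifted to vanish on $L$, followed by $f(x)$. Thus $\Gamma=P\cap\{\Phi=0\}$. By (F2) we can choose $\Lambda=C\log n$ so that the convex set
\[
P^*=\{x\in P:\ \|\Pi x\|\le\Lambda,\ \ |\ip{u_i-e}{x}|\le\delta\Lambda\text{ for all }i\}
\]
satisfies $|P\setminus P^*|\le n^{-q}$. For $x,x'\in P^*$ and $0\le\theta\le1$ we have
\begin{equation}\label{almostlinear}
\|\Phi((1-\theta)x+\theta x')-\Phi(x)-\theta\,\Pi(x'-x)\|\le2\theta\delta\Lambda.
\end{equation}
Let $A_s=\{x\in P^*:\|\Phi(x)\|\le s\}$. We claim that
\begin{equation}\label{smallball}
|A_s|\le\Lambda^Cs^q\qquad\text{for }s\ge1/n.
\end{equation}
Suppose $A_s$ is nonempty and fix $p\in\Pi A_s$. Taking $\theta=1$ in \eqref{almostlinear} gives $\|\Pi x-p\|\le2s+2\delta\Lambda$ on $A_s$. For $s>\delta$, this and (F2) prove the claim.

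For $s\le\delta$ we fit many copies of $A_s$ into $A_{3s/\delta}$. Divide $\R^q$ into cubes of side $15\delta\Lambda$. Their preimages under $\Pi$ cut $P^*$ into at most $C\delta^{-q}$ pieces, each of relative volume at most $C(\delta\Lambda)^q$. So at least $c(\delta\Lambda)^{-q}$ pieces have relative volume at least $c\delta^q$. Keeping a fraction $2^{-q}$ of these, we may assume that their cubes are at distance at least $15\delta\Lambda$ from one another. Put $\theta=s/(\delta\Lambda)\le1/\Lambda$. For $x\in A_s$ and $x'\in P^*$, inequality \eqref{almostlinear} gives
\[
\|\Phi((1-\theta)x+\theta x')-\theta(\Pi x'-p)\|\le s+2\theta\delta\Lambda+4\theta\delta\Lambda=7s.
\]
Since $\theta\cdot15\delta\Lambda=15s$, the sets $(1-\theta)A_s+\theta K$ are disjoint as $K$ runs over the chosen pieces. They lie in $A_{3s/\delta}$, because $2\theta\Lambda+7s\le3s/\delta$. By the Brunn--Minkowski inequality for compact sets, each has relative volume at least $|A_s|^{1-\theta}(c\delta^q)^\theta\ge c|A_s|$. Therefore
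\[
\frac{|A_s|}{s^q}\le C\Lambda^q\,\frac{|A_{3s/\delta}|}{(3s/\delta)^q}.
\]
Starting from $s\ge1/n$, we pass $\delta$ after at most $\lceil1/b\rceil$ such steps. This proves \eqref{smallball}.

Finally, let $B$ be the unit ball of $(\ker\Pi)^\perp$. By (F2), the set $\Gamma^+=(1-\frac1n)\Gamma+\frac1nB$ lies in $P$. The projection of $\Gamma$ to $\ker\Pi$ is injective and shrinks volume by at most a factor $2$, since $\ip{u_i}{e}\ge1/2$. Fubini's theorem gives $|\Gamma^+|\ge cn^{-q}|\Gamma|$. If $y=(1-\frac1n)x+\frac1nx'$ lies in $P^*$, with $x\in\Gamma$ and $x'\in B$, then $x-y=(y-x')/(n-1)$, and so $\|\Phi(y)\|\le5\Lambda/n$. Thus $|\Gamma^+|\le|A_{5\Lambda/n}|+n^{-q}\le\Lambda^Cn^{-q}$.
\end{proof}

The hyperplanes passing very close to the centroid of a face fall into a small number of nearly parallel families, to each of which Lemma \ref{bent} applies.

\begin{lemma}\label{level}
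Fix $j\ge0$ and $a>0$. Let $P$ be isotropic, let $F$ be a face of codimension $j$, and let $F^\circ$ be $F$ or a facet of $F$, with $|F^\circ|\ge n^{-3}$. Let $f_i$ be at most $n^3$ affine functions on the affine hull of $F$. Suppose that each has a unit gradient, is nonnegative on $F$, and is at most $n^{-a}$ at the centroid of $F^\circ$. Then every level set of $\min_if_i$ in $F$ has relative $(n-j-1)$-volume at most $n^{o(1)}$, where the $o(1)$ depends only on $j$ and $a$.
\end{lemma}

\begin{proof}
Fix $0<b\le a/2$, and put $\delta=n^{-b}$ and $r=\lceil8/a\rceil$. Starting with the normal space of $F^\circ$, repeatedly adjoin a gradient $\nabla f_i$ at distance more than $\delta/4$ from the current span. Suppose this can be done $r$ times. The chosen functions then define a map from $F^\circ$ to $\R^r$ with Jacobian at least $(\delta/4)^r$. By Markov's inequality, it sends at least half of $F^\circ$ into $[0,2rn^{-a}]^r$. Its fibers are bounded by (F2), so
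\[
\tfrac12n^{-3}\le C(8rn^{-a}/\delta)^r\le Cn^{-4},
\]
which is impossible.

All the gradients therefore lie within $\delta/4$ of a subspace of dimension at most $r+j$. They can be split into $(C/\delta)^{r+j}$ families of diameter at most $\delta$. A level set of $\min_if_i$ is covered by level sets of the minima over these families, so by Lemma \ref{bent} its relative volume is at most $n^{b(r+j)}(\log n)^C$. Since $b$ can be arbitrarily small and $r$ does not depend on it, the lemma follows.
\end{proof}

We can now describe a typical boundary point. Until the end of the proof of Theorem \ref{count}, assume that $m\le n^{2-\varepsilon}$ and that (A) holds. Put
\[
\kappa:=\|T\|\log n,\qquad\text{so that}\qquad\log n\le\kappa\le n^{o(1)}.
\]
Let $W$ be the subspace of Lemma \ref{thin} for $\gamma=\kappa^{-6}$. Call $F_i$ \textit{regular} if
\[
\|\pi_W\nu_i\|\le\kappa^{-2},\qquad h_i\le\kappa,\qquad\rho_i\ge n^{-2}.
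\]
A regular facet has $h_i\ge\lambda_i\ge\gamma/2$. Since $\sum_i\rho_i\|\pi_W\nu_i\|^2\le\|T\|\dim W\le C\kappa^{-5}n$, the irregular facets have total $\sigma$-measure at most $C/\kappa+m/n^3=o(1)$.

Call $F_i$ and $F_j$ \textit{oblique} if $|\ip{\nu_i}{\nu_j}|\ge1/\kappa$ and $\|\nu_i-\nu_j\|\ge1/\kappa$. For every $i$ we have
\begin{equation}\label{spread}
\sum_{j:\ |\ip{\nu_i}{\nu_j}|\ge1/\kappa}\rho_j\ \le\ \kappa^2\,\nu_i^{\top}T\nu_i\ \le\ \kappa^3.
\end{equation}
The next lemma is where the exponent $2$ comes from.

\begin{lemma}\label{oblique}
Let $z$ have law $\sigma$. With probability tending to $1$, the facet $F_j$ containing $z$ is regular, and $\ell_i(z)>\kappa/n$ for every regular facet $F_i$ oblique to it.
\end{lemma}

\begin{proof}
Put $\omega=n^{-\varepsilon/2}$, and consider only oblique pairs of regular facets. If $\ell_i(z_j)\ge\omega$, then by (F1) we have $\ell_i\le\kappa/n$ on at most a fraction $C\kappa/(n\omega)$ of $F_j$. Summing over $j$ by \eqref{spread}, and then over $i$, we find that these pairs exclude a set of $\sigma$-measure at most $Cm\kappa^4/(n^2\omega)=o(1)$.

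Now fix $j$ and consider the $i$ with $\ell_i(z_j)<\omega$. In isotropic coordinates, the gradient of $\ell_i$ along $F_j$ has length
\[
\lambda_{ij}=\min_{\beta\in\R}\|\Sigma^{1/2}(\nu_i-\beta\nu_j)\|.
\]
We claim that $\lambda_{ij}\ge n^{-o(1)}$. Let $u=\nu_i-\beta\nu_j$ attain the minimum. If $\beta\ge0$, then
\[
\|u\|\ge\tfrac12(1+\beta)\|\nu_i-\nu_j\|\ge\frac{1+\beta}{2\kappa},\qquad\|\pi_Wu\|\le\frac{1+\beta}{\kappa^2},
\]
and so $\lambda_{ij}\ge\gamma/(4\kappa)$. If $\beta<0$, then $\ip{u}{z_j}=h_i-\ell_i(z_j)+|\beta|h_j\ge\gamma/2-\omega$, and \eqref{centroid} gives $\lambda_{ij}\ge c\gamma/\log n$. This proves the claim.

As $|F_j|'=\lambda_j\rho_j\ge n^{-3}$, Lemma \ref{level} applies on $F_j$ to the functions $\ell_i/\lambda_{ij}$, with $a=\varepsilon/3$. Their minimum has a unit gradient almost everywhere. Integrating over its level sets and returning to the original coordinates by (F3), we see that the part of $F_j$ where one of these $\ell_i$ is at most $\kappa/n$ has relative volume at most $n^{-1+o(1)}$. The sum over $j$ has $\sigma$-measure at most $mn^{-2+o(1)}=o(1)$.
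\end{proof}

This suggests that near a typical boundary point $P$ looks like a right prism. A ray entering a prism through its base meets the wall at a time that does not depend on its vertical speed, and that is the property we will use. Let $z$ have law $\sigma$, let $\nu$ be the outer normal at $z$, and let $g$ be a standard Gaussian vector in $\nu^\perp$. Let $s,s'$ be the absolute values of two further independent standard Gaussians. Let $R$ and $R'$ be the times $t>0$ at which the rays
\[
z+t(g-s\nu)/n\qquad\text{and}\qquad z+t(g-s'\nu)/n
\]
leave $P$. We will also need the norm
\[
N(u):=\int\ip u\nu_+\,d\sigma=\frac12\int|\ip u\nu|\,d\sigma,
\]
where the two expressions agree because $\sum_i\rho_i\nu_i=0$.

\begin{lemma}\label{rays}
For fixed $d>0$ and $0<\theta<1$, we have $\Prob(R\ge d,\ R'<(1-\theta)d)\to0$.
\end{lemma}

\begin{proof}
Put $u=g-s\nu$. If we weight the law of $(z,u)$ by $s/2$, we get the product of $\sigma$ and standard Gaussian measure on $\R^n$, weighted by $\ip{-u}{\nu}_+$. For fixed $u$ this is the uniform measure on the lines parallel to $u$ that meet $P$, with total mass $N(u)$. On these lines $R$ is a concave function with integral $1$. By (F1), the event $R\le t$ has weighted measure at most $Ct\,\E N(u)^2\le Ct$, where $u$ is standard Gaussian in the expectation. Separating the case $s\le\sqrt t$, we obtain
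\begin{equation}\label{short}
\Prob(R\le t)\le C\sqrt t.
\end{equation}
For fixed $u$, the exit point is distributed according to $\ip u\nu_+\,d\sigma$, and averaging over $u$ gives a multiple of $\sigma$. So the event that the ray leaves through an irregular facet has weighted measure $o(1)$, and hence also probability $o(1)$.

Suppose some $i$ has $|\ip{\nu_i}\nu|<1/\kappa$ and $\ell_i(z)\le\kappa^{-1/2}/n$. Given $z$, we then have $\ip{\nu_i}{u}\ge1$ with probability at least $c$, which forces $R\le\kappa^{-1/2}$. By \eqref{short}, such points $z$ have probability $o(1)$. Together with Lemma \ref{oblique}, this shows that with probability tending to $1$,
\begin{equation}\label{slack}
\ell_i(z)>\sqrt\kappa\,|\ip{\nu_i}{\nu}|/n\quad\text{for all regular $F_i$ with }\|\nu_i-\nu\|\ge1/\kappa.
\end{equation}

Let $x$ be the point of the first ray at time $d$, and $x'$ the point of the second at time $(1-\theta)d$. Then $x'=\theta z+(1-\theta)x+(1-\theta)d(s-s')\nu/n$. If $x\in P$, it follows that
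\[
\ell_i(x')\ge\theta\ell_i(z)-d\,|s-s'|\,|\ip{\nu_i}\nu|/n.
\]
This is positive for all the facets in \eqref{slack} as soon as $d|s-s'|\le\theta\sqrt\kappa$, an event of probability tending to $1$. For the facets with $\|\nu_i-\nu\|<1/\kappa$, the maximum of $|\ip{\nu_i}{g}|=|\ip{\nu_i-\nu}{g}|$ has mean at most $C\sqrt{\log n}/\kappa=o(1)$. With probability tending to $1$, all these $\ell_i$ therefore increase along the second ray. So, outside an event of probability $o(1)$, if $R\ge d$ then the second ray can leave before $x'$ only through an irregular facet.
\end{proof}

To identify the law of the slice, it is convenient to replace $Q$ by an $n\times k$ matrix $G$ of independent standard Gaussians, and at first to slice through a uniform point $X$ of $P$. This gives the set
\[
Z_G:=\{y\in\R^k:\ X+Gy/n\in P\}.
\]
For a finite list $v=(v_a)$ of points of $\R^k$, define
\[
\psi_G(v):=\big|\{x\in\R^n:\ x+Gv_a/n\in P\text{ for all }a\}\big|,\qquad\psi_n(v):=\E\,\psi_G(v),
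\]
and let $w(v):=\E\max_a\ip{\xi}{v_a}$, where $\xi$ is standard Gaussian in $\R^k$. If $0$ is in the list, then $\psi_G(v)=\Prob(v\subset Z_G\mid G)$, while $\Prob(v\subset Z)=e^{-w(v)}$. Both $\psi_n$ and $w$ depend only on the distances between the points, and not on the dimension $k$ in which they are placed.

\begin{lemma}\label{contain}
For every finite list $v$, we have $\psi_G(v)\to e^{-w(v)}$ in probability.
\end{lemma}

\begin{proof}
The set defining $\psi_G(v)$ is obtained by moving the hyperplane of each $F_i$ inward by $\max_a\ip{G^{\top}\nu_i}{v_a}/n$. By the Brunn--Minkowski inequality, $\log\psi_G(tv)$ is concave for $t\ge0$. Comparing it with its tangent at $t=0$ gives
\begin{equation}\label{upper}
\psi_G(v)\le e^{-w_G(v)},\qquad w_G(v):=\frac1n\sum_i\rho_i\max_a\ip{G^{\top}\nu_i}{v_a}.
\end{equation}
The mean of $w_G(v)$ is $w(v)$, and its Lipschitz constant as a function of the entries of $G$ is at most $\max_a\|v_a\|\sqrt{\|T\|/n}=o(1)$. Hence $w_G(v)\to w(v)$ in probability, by Gaussian concentration. It is therefore enough to prove that $\psi_n\to e^{-w}$.

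We first show that any limit of $\psi_n$ is a function of $w$ alone. Let $v_0,\dots,v_k$ be the vertices of a nondegenerate simplex in $\R^k$, where $k$ is now arbitrary. Let $C_a$ be the cone of those $\xi$ for which $\ip{\xi}{v_b}$ is largest at $b=a$. Take $z$ with law $\sigma$, independent of $G$, and put $\xi=G^{\top}\nu$. This is a standard Gaussian vector, independent of the pair $(z,\,G-\nu\xi^{\top})$. The derivative of the volume of a polytope with respect to the position of a facet is the area of that facet. Consequently
\[
\nabla_{v_a}\psi_n=-\E[\xi\,q_a(\xi)],\qquad q_a(\xi):=\Prob\big(z+G(v_b-v_a)/n\in P\text{ for all }b\ \big|\ \xi\big),
\]
and $q_a$ vanishes outside $C_a$. In particular the $\psi_n$ are uniformly Lipschitz. From any subsequence we can extract a further one along which $\psi_n$ converges locally uniformly to some $\psi$, for lists of every length, and the law of $R$ converges on $[0,\infty]$. If $d>0$ is not an atom of the limit law, Lemma \ref{rays} shows that the probability that exactly one of $R,R'$ is at least $d$ tends to $0$.

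For almost every simplex, no edge length $d=\|v_b-v_a\|$ is such an atom. For $\xi\in C_a$ we can write $G(v_b-v_a)=d(g-s\nu)$, where $s=\ip{\xi}{v_a-v_b}/d\ge0$ and $g$ is a standard Gaussian vector in $\nu^\perp$ independent of $\xi$. Given $\xi\in C_a$, the law of $s$ has bounded density with respect to the one used in Lemma \ref{rays}. So resampling $\xi$ within $C_a$ changes the event defining $q_a$ with probability $o(1)$. In other words, $q_a$ is within $o(1)$ of a constant $c_{a,n}\in[0,1]$ in Gaussian $L^1(C_a)$, and
\[
\nabla_{v_a}\psi_n=-c_{a,n}\,\E[\xi\,\mathbf 1_{C_a}(\xi)]+o(1)=-c_{a,n}\nabla_{v_a}w+o(1).
\]
The divergence theorem on $C_a$ gives $\nabla_{v_a}w=\sum_{b\ne a}p_{ab}(v_a-v_b)$ with $p_{ab}=p_{ba}>0$. These $k+1$ vectors span $\R^k$, because for $u\ne0$
\[
\sum_a\ip{\nabla_{v_a}w}{u}\ip{v_a}{u}=\sum_{a<b}p_{ab}\ip{v_a-v_b}{u}^2>0.
\]
Their only linear relation is thus that they sum to zero. Translation invariance gives $\sum_a\nabla_{v_a}\psi_n=0$, and it follows that $c_{a,n}-c_{b,n}\to0$.

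The component of $\nabla\psi_n$ perpendicular to $\nabla w$ therefore tends to $0$, boundedly and almost everywhere. Hence $\nabla\psi$ is parallel to $\nabla w$ almost everywhere. On nondegenerate simplices $w$ is $C^1$ with nonzero gradient, so the Lipschitz function $\psi$ is locally constant on the level sets of $w$. The positively oriented simplices form a connected set, and dilation maps this set continuously onto each of its level sets, so these are connected too. Reflection invariance and continuity now give $\psi=\varphi(w)$ for all lists of $k+1$ points, with $\varphi$ continuous and $\varphi(0)=1$. Since points may be repeated, $\varphi$ does not depend on $k$.

It remains to find $\varphi$. In the plane, $w$ is a constant multiple of the perimeter of the convex hull. Fix $t>0$ and $r\ge1$, and take a regular polygon with $r+2$ sides and $w=t$. Place points $y_1,\dots,y_r$ just outside the midpoints of $r$ of its sides, all at the same distance. Adjoining any $j$ of them increases $w$ by exactly $j\delta$, where $\delta$ can be any number in $(0,c_rt)$. The probability that $Z_G$ contains the polygon, centered at $0$, but none of the $y_i$ is nonnegative. By inclusion and exclusion, its limit is
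\[
\sum_{j=0}^r(-1)^j\binom rj\varphi(t+j\delta)\ge0.
\]
Letting $\delta\to0$, we get $(-1)^r\varphi^{(r)}\ge0$ in the sense of distributions on $(0,\infty)$, for every $r$.\footnote{This positivity is Choquet's alternation condition for random sets; see \cite[Chapter 2]{SW}.} So $\varphi$ is completely monotone. By Bernstein's theorem \cite[Section XIII.4]{Feller}, $\varphi(t)=\E e^{-tY}$ for some random variable $Y\ge0$.

The points lost from $P$ under a translation are swept out by its facets, so $\psi_G(0,y)\ge1-w_G(0,y)$. This gives $\varphi(t)\ge1-t$, and hence $\E Y\le1$. Jensen's inequality now gives $\varphi(t)\ge e^{-t}$, while \eqref{upper} gives $\varphi(t)\le e^{-t}$.
\end{proof}

Slicing through a uniform point favors large slices, and the last step is to undo this bias. Let $S_G=\{y:\tau+Gy/n\in P\}$, where $\tau$ is uniform in the projection of $P$ onto $\ker G^{\top}$, and let
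\[
\mu=\mu(G):=\E[\vol_k(S_G)\mid G].
\]

\begin{proof}[Proof of Theorem \ref{shape}]
Write $G=\sqrt n\,QH$ with $H=(G^{\top}G/n)^{1/2}$. Then $Q$ is a uniform orientation, $S=HS_G$, and $H\to I$ in probability. By Lemma \ref{contain} and a passage to almost surely convergent subsequences, it suffices to treat a deterministic sequence of matrices $G$ for which $H\to I$ and $\psi_G(v)\to e^{-w(v)}$ for all lists of rational points.

By inclusion and exclusion, the indicator function of $Z_G$ on $\mathbb Q^k$ converges in distribution to that of $Z$. We may couple these indicators so that they converge pointwise. If the indicators of closed convex sets converge on a dense set to that of a convex body with interior, then the sets converge to it in the Hausdorff metric. So $Z_G\to Z$ in distribution.

For translation invariant $f$, Fubini's theorem gives
\begin{equation}\label{bias}
\E f(S_G)=\mu\,\E\big[f(Z_G)/\vol_k(Z_G)\big].
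\end{equation}
The function $\vol_k(S_G)^{1/k}$ is concave in $\tau$. By (F1), the variables $\vol_k(S_G)/\mu$ are tight in $(0,\infty)$ and have bounded second moments. Their size-biased versions $\vol_k(Z_G)/\mu$ are then tight in $(0,\infty)$ as well. Since $\vol_k(Z_G)\to\vol_k(Z)$ in distribution, $\mu$ stays away from $0$ and $\infty$. By \eqref{bias}, the contribution of the event $\vol_k(Z_G)\le t$ to the mean of $1/\vol_k(Z_G)$ is $\Prob(\vol_k(S_G)\le t)/\mu$, which is uniformly small for small $t$. We may therefore pass to the limit in \eqref{bias}. Taking $f=1$ gives
\begin{equation}\label{meanvolume}
\mu\to\mu_\infty:=1/\E[1/\vol_k(Z)],
\end{equation}
and general $f$ gives $S_G\to Z^*$. The same then holds for $S=HS_G$.
\end{proof}

For random $G$, the convergence \eqref{meanvolume} holds in probability. We will also need the bound
\begin{equation}\label{moment}
\E\mu^4\le C,
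\end{equation}
which uses only (A). Indeed, \eqref{upper} gives $\mu\le\E[\vol_k(Z_G)\mid G]\le\int e^{-N(Gy)}\,dy$. Polar coordinates and Jensen's inequality then give $\E\mu^4\le C\,\E N(u)^{-4k}$, with $u$ standard Gaussian in $\R^n$. The mean of $N(u)$ is $1/\sqrt{2\pi}$, so $\Prob(N(u)<1/4)\le e^{-cn/\|T\|}$ by Gaussian concentration. Also $N(u)\ge u^{\top}Tu/(2n\|u\|)$, and $T$ has at least $n/(2\|T\|)$ eigenvalues of size at least $1/2$, so $\E N(u)^{-8k}\le n^C$. The Cauchy--Schwarz inequality finishes the proof of \eqref{moment}.

Convergence of shapes does not by itself control vertices, since a slice might have many tiny faces or barely visible corners. As in \cite{Swan}, we count vertices through the faces of codimension $k$ that produce them.

\begin{proof}[Proof of Theorem \ref{count}]
Put $\omega=n^{-\varepsilon/(2k)}$ and work at first in isotropic coordinates. Let $E$ be a face of codimension less than $k$, possibly $P$ itself. Call a facet of $E$ \textit{near} if its affine hull is within $\omega$ of the centroid of $E$, and \textit{far} otherwise. Then
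\begin{equation}\label{steps}
\sum_{F\text{ near}}|F|'\le n^{o(1)},\qquad\sum_{F\text{ far}}|F|'\le\frac{n|E|'}{\omega},\qquad\max_{F\text{ far}}|F|'\le\frac{C|E|'}{\omega}.
\end{equation}
The second bound comes from cutting $E$ into pyramids, and the third from letting $t\to0$ in (F1). If $|E|'\ge n^{-3}$, the first is Lemma \ref{level} at level $0$. Suppose $|E|'<n^{-3}$. We may assume that some facet $F^\circ$ of $E$ has $|F^\circ|'\ge n^{-3}$, as otherwise the sum is at most $1$. The facets whose affine hulls are within $\omega$ of the centroid of $F^\circ$ contribute at most $n^{o(1)}$ by Lemma \ref{level}. Using that centroid as the apex of the pyramids, we see that the others contribute at most $n|E|'/\omega\le1$.

A face of codimension $k$ is reached from $P$ by a chain of $k$ steps, each from a face to one of its facets. Discard all the faces reached by some chain with a near step. There are at most $m^j$ faces of codimension $j$, and $m\ge n$. Considering the last near step, and using \eqref{steps}, (F3) and (B), we find that the discarded faces have total relative volume at most
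\[
n^{o(1)}\sum_{j<k}m^j(n/\omega)^{k-1-j}\le n^{o(1)}m^{k-1}\omega^{-k}\le n^{k-\varepsilon/2+o(1)}.
\]

Next discard the remaining faces that lie in two different facets $F_i,F_j$ with $|\ip{\nu_i}{\nu_j}|\ge1/\kappa$. Such a face $F$ is reached from $F_j$ by $k-1$ far steps. The step at which the chain enters $F_i$ goes from some $E$ to $E\cap F_i$, so it involves no choice. For given $i,j$, the sum of $|F|'$ is thus at most $C\lambda_j\rho_j\,\omega^{-1}(n/\omega)^{k-2}$. By (F3) and (B), we have $|F|\le n^{o(1)}|F|'/\lambda_j$. Summing by \eqref{spread}, we find that these faces have total relative volume at most
\[
m\,n^{k-2+o(1)}\omega^{-k}\le n^{k-\varepsilon/2+o(1)}.
\]

At each face that is left, the facet normals are pairwise almost orthogonal and span a space of dimension $k$. There are thus exactly $k$ of them, and the external angle $\alpha(F)$, the fraction of the normal space occupied by their cone, is $2^{-k}+o(1)$. Summing over all faces of codimension $k$, we conclude that
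\begin{equation}\label{angles}
U=(2^k+o(1))V+o(n^k),\quad\text{where}\quad U:=\sum_F|F|,\quad V:=\sum_F\alpha(F)|F|.
\end{equation}

Let $\pi$ be the orthogonal projection onto $\ker G^{\top}$, and put
\[
A:=\sqrt{\det G^{\top}G}\ \sum_F|\pi F|,\qquad D:=\sqrt{\det G^{\top}G}\ |\pi P|=n^k/\mu.
\]
The slice meets $F$ exactly when $\tau\in\pi F$, so its expected number of vertices given $G$ is $A/D$. The term of $A$ belonging to $F$ is $|F|$ times the absolute determinant of a $k\times k$ standard Gaussian matrix. Hence $\E A=c_kU$ and $\E A^2\le CU^2$. By Kubota's formula, the mean $(n-k)$-dimensional projection volume of a polytope is proportional to $\sum_F\alpha(F)\vol_{n-k}(F)$ \cite{Schneider}. This gives $\E D=c_kV$; the constant is the same, as one sees by applying the formula to a single face.

By \eqref{meanvolume}, $D/n^k\to1/\mu_\infty$ in probability. Fatou's lemma gives $V\ge cn^k$, so $U/V\to2^k$ by \eqref{angles}. Since $D\le A$, we have $\E D^2\le C(\E D)^2$. The Paley--Zygmund inequality gives $\Prob(D\ge\frac12\E D)\ge c$, which forces $\E D\le Cn^k$. Thus
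\[
\Delta:=(A-2^kD)/n^k
\]
is bounded in $L^2$, and its mean tends to $0$. The number of vertices is lower semicontinuous in the Hausdorff metric and has mean $2^k$ for $Z^*$. By Theorem \ref{shape}, the negative part of $\Delta$ therefore tends to $0$ in probability, and hence in $L^1$. It follows that $\Delta\to0$ in $L^1$, and so $A/D\to2^k$ in probability. Finally, $A/D=\mu A/n^k$ is bounded in $L^{4/3}$ by \eqref{moment} and H\"older's inequality, so its mean converges too.
\end{proof}

We finish with the shadow of the cube, which shows that about $n^2$ facets are enough to change the picture.

\begin{proof}[Proof of Proposition \ref{examples}\textup{(b)}]
Put $r=n+1$ and let $\mathbf 1=(1,\dots,1)\in\R^r$. The projection of $[0,1]^r$ along $\mathbf 1$ is
\[
K=\{x\perp\mathbf 1:\ x_i-x_j\le1\text{ for all }i\ne j\}.
\]
Its $n(n+1)$ facets are at distance $1/\sqrt2$ from $0$, so $P=\sqrt2\,K$ has our normalization. Coordinate permutations act irreducibly on $\mathbf 1^\perp$, so (A) and (B) hold.

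This polytope is a zonotope with $n+1$ generators in general position. Each set of $n-k$ generators spans $2^{k+1}-2$ parallel faces, one for each vertex of the $k$-dimensional zonotope obtained by projecting along them. Swan's argument \cite{Swan} now applies: the volume of $\pi P$ is the sum of the volumes of the projections of one face from each parallel class. So the expected number of vertices is $2^{k+1}-2$.

For the shape, let $J=[0,1+1/r]^r$. Over each point of $K$, the cube $J$ contains a segment in direction $\mathbf 1$ of parameter length at least $1/r$. Also $\vol_n(K)=\sqrt r$. For $x\in\R^r$ with projection $\bar x$ to $\mathbf 1^\perp$, Fubini's theorem therefore gives
\begin{align*}
\frac{\vol_n(K\cap(K-\bar x))}{\vol_n(K)}&\le r\int_{\R}\vol_r\big(J\cap(J-x-u\mathbf 1)\big)\,du\\
&=\int_{\R}\prod_{i=1}^r\Big(1+\frac{1-|rx_i+u|}{r}\Big)_+du.
\end{align*}
Fix $y\in\R^k$ of length $t$. To compute $\psi_n(0,y)$, we take the $x_i$ to be independent copies of $tg/(\sqrt2\,n)$, where $g$ is a standard Gaussian variable. The mean of the last integrand is at most $C_te^{-|u|}$, so dominated convergence gives
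\[
\limsup\psi_n(0,y)\le\int_{\R}\exp\big(1-\E|tg/\sqrt2+u|\big)\,du\le C(1+t)e^{-t/\sqrt\pi}.
\]
Here we used $\E|tg/\sqrt2+u|\ge\max(|u|,t/\sqrt\pi)$, and $C$ does not depend on $t$.

Suppose that $S$, and hence $S_G$, converged in distribution to $Z^*$. Put $f(B)=\vol_k(B\cap(B-y))$. By stationarity, $\E f(Z^*)=\mu_\infty\Prob(y\in Z)=\mu_\infty e^{-t/\sqrt{2\pi}}$. On the other hand, \eqref{moment} and H\"older's inequality give
\[
\E f(S_G)=\E[\mu\,\psi_G(0,y)]\le C\psi_n(0,y)^{3/4}.
\]
Fatou's lemma would then give $e^{-t/\sqrt{2\pi}}\le C(1+t)^{3/4}e^{-3t/(4\sqrt\pi)}$. This is false for large $t$, because $3/4>1/\sqrt2$.
\end{proof}

Note that Theorem \ref{count} covers every fixed $k\ge2$ when $m\le n^{1+o(1)}$. For $k\ge3$ we do not know whether its exponent $k/(k-1)$ can be raised to $2$.

\end{document}
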